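# Whatever a Transformer Can Model, It Can Be Taught: One Curriculum for Nearly Every Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers can represent logical patterns, such as the cancellation of double negation, that they fail to acquire in fine-tuning. One proposed explanation is that no training data leads to the necessary weights. This paper rules out that explanation for LLaMa-style encoders and decoders of every depth, trained with Adam under suitable hyperparameters. For every function that such a model can represent, we construct a finite curriculum such that (i) all of its examples are correctly labelled; (ii) it is fixed before the weights are initialized, and uses no feedback from the model; and (iii) with probability at least $1-\delta$, the trained model is within $\delta$ of that function on all inputs, of all lengths. No overparameterization is required. The result concerns existence, and makes no claim of efficiency.

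## 1 Introduction

In natural language inference (NLI), a model labels a premise and a hypothesis with *entailment* ($\mathcal E$), *neutral* ($\mathcal N$), or *contradiction* ($\mathcal C$). Prefixing the hypothesis with *"it is not true that"* exchanges $\mathcal E$ and $\mathcal C$, and a second prefix exchanges them again. Sullivan (2024) calls this pattern the law of the excluded middle (LEM). He proves that some encoder models it on restructured inputs of bounded length, but finds that fine-tuned models largely fail to learn it. Among the explanations he raises is that the required parameters are inaccessible to known training procedures, whichever NLI data is supplied.

This is a question about the scope of every expressivity theorem. If some weights compute a function, must there be data from which training recovers that function?

The order of the quantifiers matters. A teacher who sees the initial weights can tailor the gradients to them, which amounts to editing one particular model. To say that data teaches a function, the *same* data should work across random seeds. One sequence of examples must then guide a continuum of different networks, without the teacher knowing which of them is being trained.

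Theorem 1 (Section 3) shows that such a sequence always exists. Section 4 describes the mechanism: Adam and the classification head together allow a network to test its own features, and to stop moving once they are correct.

## 2 Related Work

Much is known about what transformers can represent, including parity (Chiang and Cholak, 2022; Kozachinskiy et al., 2026). The length-generalization theory of Huang et al. (2025) assumes an idealized procedure that selects a model fitting the data. It does not analyze an optimizer.

**Learning from Random Initialization** General convergence guarantees, such as that of Du et al. (2019), need very wide networks. When the student is only as large as the target, spurious local minima occur even with two layers (Safran and Shamir, 2018). Abbe and Sandon (2020) show that SGD can emulate efficient learning algorithms, but they design the network and its initialization for that purpose. Provable benefits of curricula are known for particular targets, such as parities (Cornacchia and Mossel, 2023).

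**Teaching and Data Ordering** The closest work is on sequential machine teaching, which mainly treats linear learners whose state is known (Liu et al., 2017; Lessard et al., 2019) or can be queried (Liu et al., 2018). Andersson et al. (2023) study reachability for linearized training dynamics. Lu et al. (2023) determine when added data can make given weights a stationary point. Shumailov et al. (2021) show experimentally that reordering clean data can implant a backdoor, and Sweeney (2026) analyzes the local effect of order on Adam.

**Contributions** To our knowledge, Theorem 1 is the first result in which one curriculum teaches an arbitrary representable function to a deep transformer from an unknown random initialization. Steering many systems with one signal is the subject of ensemble control (Agrachev et al., 2016). We also borrow Hahn's (2020) sensitivity bound, the small-step limit of Adam (Ma et al., 2022), the differentiation argument of Leshno et al. (1993), and the use of analyticity to establish generic properties of transformers (e.g. Nikolaou et al., 2025). The main new ingredients are Lemmas 4–7.

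## 3 Can Transformers Learn LEM?

**Models** We use the architecture of LLaMa (Touvron et al., 2023), with or without the causal mask, and with the normalization gains absorbed into the adjacent matrices. Fix a width $d\ge2$ and a vocabulary $\Sigma$ with $|\Sigma|\ge\max(7,2d)$. On input $x=x_1\dots x_n$, the states are

$$h_j^0=E_{x_j},\qquad h_j^\ell=h_j^{\ell-1}+W_\ell\psi_j^\ell .$$

Sublayer $\ell$ reads $z_j=N(h_j^{\ell-1})$, where $N(h)=h/\sqrt{|h|^2+\kappa}$ and $\kappa>0$. The following two kinds of sublayer alternate, each with its own weights.

- *Attention.* The vector $\psi_i$ concatenates, over the heads, the vectors $\sum_j\alpha_{ij}Vz_j$. Here $\alpha_{ij}$ is the softmax of $z_i^\top Q^\top R^{i-j}Kz_j$ over all $j$, or over $j\le i$. Heads have dimension at least 2. The fixed orthogonal matrix $R$ is the rotary encoding, and $R=I$ is allowed.
- *Feed-forward.* $\psi_i=\sigma(Az_i)\odot A'z_i$, where $\sigma$ is real-analytic and nonconstant (e.g. SiLU or GELU).

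The *body* $\xi\in\mathbb R^p$ consists of all these weights and the embeddings. Let $f_x(\xi)\in\mathbb R^d$ be $N$ of the final state at position $n$. With a *head* $U\in\mathbb R^{3\times d}$, the model $\theta=(\xi,U)$ outputs $\mathbf p_\theta(x)=\mathrm{softmax}(Uf_x(\xi))$.

**Tasks** A task is a set $\mathcal X\subseteq\Sigma^+$ of inputs, each with a gold label in $\Lambda=\{\mathcal E,\mathcal N,\mathcal C\}$. It is *editable* if there is $k(n)=o(n)$ with the following property for large $n$. Every string in $\Sigma^n$ can be made into an input with any desired gold label by changing at most $k(n)$ tokens, not including the last.

NLI over unrestricted text is editable. Overwrite the start of the string with the premise *"A dog runs"* and a hypothesis beginning *"An animal runs, whatever one makes of the following text:"*. Substituting *"No animal"* or *"A brown dog"* gives the other two labels.

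**Training** A *curriculum* is a finite list of phases $(D_j,t_j)$. Each $D_j$ is a finite multiset of inputs with their gold labels, and $t_j>0$ is a duration. With learning rate $\eta$, step $t$ belongs to the phase containing time $t\eta$. It draws $B$ examples independently and uniformly from that phase's dataset, and computes their mean cross-entropy gradient $g_t$. Adam (Kingma and Ba, 2015) then updates, coordinatewise and from $m_0=v_0=0$,

$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,$$

$$\theta_t=\theta_{t-1}-\eta\,\frac{m_t/(1-\beta_1^t)}{\sqrt{v_t/(1-\beta_2^t)}+\varepsilon}.$$

All weights are trained at all times.

**Theorem 1.** *Fix an architecture as above, an editable task, target weights $\theta^*$, and $\delta>0$. Initialize the head at zero and draw the body from any fixed distribution with a density. Then for every sufficiently small $\varepsilon>0$ there is a curriculum with the following property. For all $\beta_1,\beta_2\in[0,1)$ there are $B_0$ and $\eta_0>0$ such that, whenever $B\ge B_0$ and $0<\eta\le\eta_0$, the final weights $\theta$ satisfy*

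$$\Pr\Big[\sup_{x\in\mathcal X}|\mathbf p_\theta(x)-\mathbf p_{\theta^*}(x)|\le\delta\Big]\ge1-\delta .$$

*The probability is over the initialization and the minibatches.*

*Proof.* Appendix A. □

Now let $\mathcal X_0\subseteq\mathcal X$ be finite. For example, take all inputs of length at most $w$ obtained from an NLI dataset by adding any combination of negation prefixes. Say that an architecture *models* a labelling of $\mathcal X_0$ if, for some weights, each input's label has strictly the highest probability.

**Corollary 1.** *If an architecture models a labelling of $\mathcal X_0$, such as the one prescribed by LEM, then some curriculum as in Theorem 1 produces that labelling with probability at least $1-\delta$.*

*Proof.* Apply Theorem 1 with a tolerance below both $\delta$ and half the smallest margin. □

Such architectures exist, and need no restructuring of the text (Appendix B). The corollary applies to all of them, including the smallest.

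The failure probability in Theorem 1 cannot in general be zero. Every gradient vanishes at $\theta=0$. By continuity, a finite curriculum therefore leaves sufficiently small initializations with nearly uniform outputs.

## 4 The Curriculum

### 4.1 Setup

Changing a few tokens of a long input barely changes the model's output or its derivatives. In an editable task, three correctly labelled examples can therefore imitate one input carrying each of the three labels. We call such an input an *anchor*. By mixing anchors, a phase can prescribe a label distribution on them.

With large batches and small steps, Adam follows the flow

$$\dot\theta=\varphi(-\nabla L/\varepsilon),\qquad \varphi(s)=\frac{s}{1+|s|},\tag{1}$$

where $L$ is the mean loss of the current phase and $\varphi$ acts coordinatewise.

### 4.2 Results and Discussion

The first part of the curriculum repeats a cycle of three kinds of phase (Lemma 4).

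1. **Write.** Almost balanced labels store a function of the network's own features in the head, at scale $\varepsilon$. The body barely moves.
2. **Kick.** Briefly unbalanced labels move the body. Its gradient passes through the head, so the motion depends on what was stored.
3. **Erase.** Balanced labels return the head to near zero.

Since $\varphi$ is nonlinear, combinations of cycles realize a large family of motions of the body. These motions are reversible. They can also be switched off by any continuous test on the features that ignores their order and signs (Lemma 5). Feedback is thus supplied by the model itself.

This permits an exhaustive search (Lemma 6). Cover most initializations by finitely many cells, and find for each cell a motion that carries it close to the target. Try these motions in turn, undoing each before the next. A network whose features match the target stops, while the others return to their starting points. The second part of the curriculum then grows the head to full size while holding the body still (Lemma 7).

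## 5 Discussion

For these models, no representable function is beyond the reach of correctly labelled data. If an architecture can model LEM, its failure to learn LEM reflects the data, their order, or the hyperparameters. In particular, a failed inoculation experiment does not by itself demonstrate a defect in the model.

The target in Theorem 1 need not agree with the gold labels. A correctly labelled curriculum can just as reliably teach a model to ignore negation, which is the behavior Sullivan (2024) observes before inoculation. Correct labels and agreement across seeds therefore do not guarantee that the intended rule was learned.

## 6 Conclusion

Every function of a LLaMa-style classifier can be learned by the same architecture from random initialization, using a curriculum that is fixed in advance. For this family, the remaining difference between modeling and learning lies in the cost of training and in how natural the data must be.

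## 7 Limitations

The curriculum is designed with knowledge of the target, the architecture, and the initial distribution. We give no useful bound on its length, or on $\varepsilon$, $B_0$ and $\eta_0$. The proof takes $\eta$ much smaller than $\varepsilon$, unlike the usual defaults, and assumes exact arithmetic.

The curriculum may contain negated examples, so we do not claim that LEM is induced from shallow negation alone. The theorem does not cover plain SGD, a single shuffled dataset, or a randomly initialized head. It also does not cover the RoBERTa, BART and DeBERTa models in Sullivan's experiments.

## References

E. Abbe and C. Sandon. 2020. On the universality of deep learning. *NeurIPS*.

A. Agrachev, Y. Baryshnikov, and A. Sarychev. 2016. Ensemble controllability by Lie algebraic methods. *ESAIM: COCV*, 22.

V. Andersson et al. 2023. Controlled descent training. arXiv:2303.09216.

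E. Bierstone and P. Milman. 1988. Semianalytic and subanalytic sets. *Publ. Math. IHÉS*, 67.

D. Chiang and P. Cholak. 2022. Overcoming a theoretical limitation of self-attention. *ACL*.

E. Cornacchia and E. Mossel. 2023. A mathematical model for curriculum learning for parities. *ICML*.

S. Du et al. 2019. Gradient descent finds global minima of deep neural networks. *ICML*.

M. Hahn. 2020. Theoretical limitations of self-attention in neural sequence models. *TACL*, 8.

X. Huang et al. 2025. A formal framework for understanding length generalization in transformers. *ICLR*.

D. Kingma and J. Ba. 2015. Adam: A method for stochastic optimization. *ICLR*.

A. Kozachinskiy, T. Steifer, and P. Wałęga. 2026. Parity, sensitivity, and transformers. arXiv:2602.05896.

M. Leshno, V. Lin, A. Pinkus, and S. Schocken. 1993. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 6.

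L. Lessard, X. Zhang, and X. Zhu. 2019. An optimal control approach to sequential machine teaching. *AISTATS*.

W. Liu et al. 2017. Iterative machine teaching. *ICML*.

W. Liu et al. 2018. Towards black-box iterative machine teaching. *ICML*.

Y. Lu, G. Kamath, and Y. Yu. 2023. Exploring the limits of model-targeted indiscriminate data poisoning attacks. *ICML*.

C. Ma, L. Wu, and W. E. 2022. A qualitative study of the dynamic behavior for adaptive gradient algorithms. *MSML*.

G. Nikolaou et al. 2025. Language models are injective and hence invertible. arXiv preprint.

I. Safran and O. Shamir. 2018. Spurious local minima are common in two-layer ReLU neural networks. *ICML*.

I. Shumailov et al. 2021. Manipulating SGD with data ordering attacks. *NeurIPS*.

M. Sullivan. 2024. It is not true that transformers are inductive learners: Probing NLI models with external negation. *EACL*.

J. Sweeney. 2026. Optimizer memory makes shuffle order a first-order source of fine-tuning noise. arXiv:2606.29554.

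H. Touvron et al. 2023. Llama 2: Open foundation and fine-tuned chat models. arXiv:2307.09288.

## A Proof of Theorem 1

### A.1 Thin Sets

Call a closed subset of Euclidean space *thin* if it contains no analytic submanifold of codimension one. We use four facts.

- **(T1)** Affine subspaces of codimension at least 2 are thin. By Baire's theorem, so are finite unions of thin sets.
- **(T2)** A closed subset of $\mathbb R^a\times\mathbb R^b$ is thin if its fibers are thin over all points outside a thin subset of $\mathbb R^a$.
- **(T3)** A product of two proper analytic subsets is thin.
- **(T4)** If the zero set of a real-analytic function is thin, then it has measure zero and connected complement.

For (T2) and (T3), consider a hypersurface in $\mathbb R^a\times\mathbb R^b$. Either its projection to $\mathbb R^a$ is a submersion near some point, with open image and hypersurfaces as fibers, or it is locally the product of a hypersurface and an open subset of $\mathbb R^b$. The hypotheses exclude both cases. Fact (T4) follows from Łojasiewicz's theorem that such a zero set is a locally finite union of analytic submanifolds (see Bierstone and Milman, 1988), since all of these have codimension at least 2.

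We also use the theorems of Montel and Vitali. A bounded sequence of holomorphic functions on a complex ball has a locally uniformly convergent subsequence. If the ball has a real center and the sequence converges at its real points, then the whole sequence converges locally uniformly, with all derivatives.

### A.2 Notation

- *Inner weights* are the entries of $\xi$ other than the embeddings.
- $\mathrm{inc}_x$ is the final state at the last position, minus $E_{x_n}$.
- $e_i$ is a standard basis vector, and $\partial_i$ is the derivative in $\xi_i$.
- $f_{x,l}$ is coordinate $l$ of $f_x$. On a finite set of inputs, the $l$-th *feature* is the vector $f_{\cdot l}=(f_{x,l})_x$.
- $\Pi$ projects $\mathbb R^3$ orthogonally onto the vectors with sum zero. We set $b_y=\Pi e_y$ and $b=b_{\mathcal E}$. Outputs and gradients depend on $U$ only through $\Pi U$.
- $\pi$ ranges over the signed permutation matrices of size $d$.
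- $\theta^*=(\xi^*,U^*)$ and $f^*_x=f_x(\xi^*)$. We may assume that row $\mathcal C$ of $U^*$ is zero and that $\delta<1/10$.

### A.3 Proof

**Lemma 1.** *Around each real $\xi^\circ$ there is a complex ball on which all $h_j^\ell-h_j^0$ and $N(h_j^\ell)$ are holomorphic and bounded. The radius and the bound depend on the inner weights of $\xi^\circ$, but not on its embeddings or on the input.*

*Proof.* At real weights $|N|\le1$, so all $\psi_j^\ell$ are bounded. When $|\mathrm{Im}\,h|^2<\kappa/2$, we have $\mathrm{Re}(h\cdot h+\kappa)\ge|\mathrm{Re}\,h|^2+\kappa/2$. Thus $N$ is holomorphic and bounded on this strip, and Lipschitz on a narrower one.

By induction on $\ell$, we obtain $|h_j^\ell(\xi)-h_j^\ell(\xi^\circ)|\le C|\xi-\xi^\circ|$ on a small ball. Indeed, the arguments of $\sigma$ and $\exp$ stay near fixed real intervals. Each softmax denominator, divided by its number of terms, is bounded below at $\xi^\circ$ and changes by $O(|\xi-\xi^\circ|)$. □

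In particular, the functions $f_x$ are equicontinuous on compact sets. The next lemma is a version of Hahn's (2020) bound.

**Lemma 2.** *Fix $\xi$. If $x,x'\in\Sigma^n$ differ in $k$ positions, then their states satisfy $\sum_j|h_j^\ell-h_j'^\ell|^2\le Ck$. If their last tokens agree, then $|f_x-f_{x'}|\le C\sqrt{k/n}$.*

*Proof.* Put $\Delta_j^\ell=|h_j^\ell-h_j'^\ell|$. Scores and values are bounded, so $\Delta_i^\ell\le C(\Delta_i^{\ell-1}+\mathrm{mean}_j\Delta_j^{\ell-1})$, with the mean over the positions visible from $i$. This averaging operator has norm at most 2 on $\ell^2$, by Hardy's inequality in the causal case. That proves the first claim. At $i=n$ the mean is $O(\sqrt{k/n})$, and $\Delta_n^0=0$ gives the second. □

We now define the anchors. Let $J_k$ be the set of positive even $j$ with $\|R^j-I\|<1/k$. It has positive lower density. To see this, cover the orthogonal group by finitely many sets of diameter below $1/k$, and apply the pigeonhole principle to the even powers of $R$.

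For tokens $c,\tau,\tau'$, consider the string of length $n+1$ that ends in $c$, and whose token $j$ places before the end is $\tau$ if $j\in J_k$ and $\tau'$ otherwise. A diagonal argument gives a sequence of $n$ along which, for all $(c,\tau,\tau',k)$:

- the functions $\mathrm{inc}$ of these strings converge, locally uniformly on complex neighborhoods;
- the measures $\frac1n\sum_{j\le n,\,j\in J_k}\delta_{R^j}$ and $\frac1n\sum_{j\le n,\,j\notin J_k}\delta_{R^j}$ converge weakly to nonzero measures $\lambda_k$ and $\lambda_k'$.

An *anchor* is a tuple $x=(c,\tau,\tau',k)$, equipped with the limit functions $\mathrm{inc}_x$ and $f_x$. By editability, Lemma 2 and Vitali's theorem:

**(A)** *For each anchor $x$ and label $y$, there is a sequence of inputs with gold label $y$ whose functions $f$ converge to $f_x$, with their derivatives, uniformly on compact sets.*

Call $\xi$ *regular* if both of the following hold.

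- (a) The vectors $f_x(\xi)$ of the anchors span $\mathbb R^d$.
- (b) For each $l$, and each direction $v=e_i$ or $v=e_i\pm e_j$ with $i\ne j$, some anchor has $\partial_vf_{x,l}(\xi)\ne0$.

**Lemma 3.** *The set $\Omega$ of regular bodies is open, connected, and of full measure.*

*Proof.* Each of the finitely many conditions fails on the common zero set of countably many functions $F_j$. By Lemma 1, $\sum_j2^{-j}F_j^2$ is analytic. By (T1) and (T4), it suffices to show that each failure set is thin.

*Condition (a).* Take $x=(\tau,\tau,\tau,1)$ and $E_\tau=tz$ with $|z|=1$. Since $\mathrm{inc}_x$ is bounded, $f_x\to z$ as $t\to\infty$. So for any inner weights, the determinant formed from $d$ such anchors is a nonzero analytic function of their $d$ embeddings. Apply (T3) to two disjoint sets of $d$ tokens, and then (T2).

*Condition (b).* A dot denotes $\partial_v$. For unit $z$, put $P_z=I-zz^\top$. If $w\ne0$, then

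$$(P_ze_l)\cdot w=w_l-z_l(z\cdot w)\ \not\equiv\ 0\quad\text{on the sphere.}\tag{2}$$

Otherwise, taking $z_l=0$ would give $w_l=0$, and then $z_l(z\cdot w)\equiv0$. By analyticity, the vectors $P_ze_l$ span $\mathbb R^d$ as $z$ ranges over any open subset of the sphere.

*Case 1: $v$ involves an inner weight.* Take distinct tokens $c,\tau,\tau'$ whose embeddings $v$ does not involve. Give them embeddings $tz,tz_1,tz_2$, with $z,z_1,z_2$ unit vectors. By Lemma 1, every normalized state is within $O(1/t)$ of the corresponding unit vector, uniformly in $n$. Hence $\mathrm{inc}_x\to W\psi$ as $t\to\infty$. Here $W$ concatenates all the $W_\ell$, and the entries of $\psi$ have the forms

$$\sigma(A_r\cdot z)(A_r'\cdot z)\qquad\text{and}\qquad V_r\cdot\frac{wz_1+w'z_2}{w+w'},$$

where $w=\int e^{z^\top Q^\top MKz_1}d\lambda_k(M)$ and $w'=\int e^{z^\top Q^\top MKz_2}d\lambda_k'(M)$. The Jacobian of $N$ at $tz+O(1)$, multiplied by $t$, tends to $P_z$. So by Vitali's theorem,

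$$t\,\partial_vf_{x,l}\ \to\ (P_ze_l)\cdot(W\dot\psi+\dot W\psi).\tag{3}$$

We claim that the inner weights for which this limit vanishes for all $k,z,z_1,z_2$ form a thin set. Granting the claim, outside that set $\partial_vf_{x,l}$ is, for some $k$, a nonzero function of the three embeddings. Since $|\Sigma|\ge7$, two disjoint triples are available, and (T3) and (T2) finish the case.

To prove the claim, discard the thin set on which some row $A_r$ or $V_r$ is zero.

Suppose first that the only inner weights involved are in $W$, and let column $r$ of $\dot W$ be nonzero. The limit in (3) is then an affine function of the row $A_r'$ or $V_r$. Its linear part is injective by (2). At most one value of that row makes the limit vanish identically, so (T2) applies.

Otherwise, we show that $\dot\psi\equiv0$ holds only on a thin set of the inner weights other than $W$.

- If $\dot V_r\ne0$, then $\dot\psi_r=\dot V_r\cdot z_1\not\equiv0$ on the set $z_1=z_2$.
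- If $v$ involves feed-forward unit $r$, then
$$\dot\psi_r=\sigma'(A_r\cdot z)(\dot A_r\cdot z)(A_r'\cdot z)+\sigma(A_r\cdot z)(\dot A_r'\cdot z).$$
Given $A_r\ne0$, this vanishes identically for at most one $A_r'$.
- In the remaining case, $v$ involves $Q$ or $K$ of some head. Then $\dot\psi\equiv0$ forces $\partial_v\log w=\partial_v\log w'$, so $\partial_v\log w$ does not depend on $z_1$. As $k\to\infty$, it tends to $z^\top(\dot Q^\top K+Q^\top\dot K)z_1$. Thus $\dot Q^\top K+Q^\top\dot K=0$, which is a linear condition of codimension at least $d$.

When $\dot\psi\not\equiv0$, choose two arguments at which $\dot\psi\ne0$ and the vectors $P_ze_l$ are independent. They impose two independent affine equations on $W$. The claim follows from (T2).

*Case 2: $v$ involves only embeddings.* Let $\dot E_\tau\ne0$. Take $x=(c,\tau,\tau,1)$, where $v$ does not involve $E_c$. On a string consisting only of $\tau$, all positions have the same states $h^\ell_\tau$, whatever the length. By Lemma 2, attention sublayer $\ell$ therefore contributes $W_\ell V_\ell N(h_\tau^{\ell-1})$ to $\mathrm{inc}_x$, where $V_\ell$ stacks the value matrices of its heads. Let $s$ be the sum of these contributions. With $E_c=tz$, the argument for (3) gives $t\,\partial_vf_{x,l}\to(P_ze_l)\cdot\dot s$.

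The set $\{\dot s=0\}$ is thin. The first term of $\dot s$ is $W_1V_1\,\partial_vN(E_\tau)$. The Jacobian of $N$ is invertible, so this term vanishes only on a thin set. Each later partial sum has the form $s'+W_\ell s''$, where $s'$ is the preceding partial sum and neither $s'$ nor $s''$ depends on $W_\ell$. If $s'\ne0$, its zero set in $W_\ell$ is empty or has codimension $d$. Induction with (T2) applies.

Finally, $\dot s$ does not depend on $E_c$. When $\dot s\ne0$, (2) shows that $\partial_vf_{x,l}$ is a nonzero function of $E_c$. Use two choices of $c$, then (T3) and (T2). □

By equicontinuity, we may assume that $\xi^*\in\Omega$. Fix a compact connected $\mathcal K_0\subset\Omega$ that contains $\xi^*$, and that contains the initial body $\xi_0$ with probability at least $1-\delta$. By compactness, a finite set $\mathcal A$ of anchors witnesses (a) and (b) throughout $\mathcal K_0$. Put

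$$\Gamma(\xi)=\frac1{3|\mathcal A|}\sum_{x\in\mathcal A}f_xf_x^\top,\qquad\Omega_1=\{\xi:\Gamma(\xi)\text{ is positive definite}\}.$$

Let $\mathcal S\subseteq\mathcal X$ be a finite set, to be chosen in Lemma 6. Let $\mathcal I_y$ consist of $\mathcal A$ and the inputs in $\mathcal S$ with gold label $y$. A *schedule* is a finite list of distributions $\mu$ on $\{(x,y):x\in\mathcal I_y\}$, with durations. It acts through the flow (1). Writing $r_x=\sum_y\mu(x,y)(e_y-\mathbf p_\theta(x))$, we have

$$-\nabla_UL=\sum_xr_xf_x^\top,\qquad-\partial_iL=\sum_xr_x^\top U\,\partial_if_x.\tag{4}$$

A *program* is a finite list of triples $(y,\nu,t)$, consisting of a label, nonnegative weights on $\mathcal I_y$, and a duration. Its *output* $Z(\xi)$ is obtained by starting from $Z=0$ and solving, for each triple in turn and with $\xi$ fixed,

$$\dot Z=\Pi\,\varphi\Big(b_y\sum_x\nu_xf_x^\top-Z\Gamma\Big).\tag{5}$$

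For $\omega\in\mathbb R^{\mathcal A}$ with $|\omega|_\infty\le1/(3|\mathcal A|)$, put $a_i(\xi)=\sum_x\omega_x\partial_if_x\in\mathbb R^d$. A program and a choice of $\omega$ define a continuous *basic field*

$$Y_i(\xi)=\varphi\big(b^\top Z(\xi)\,a_i(\xi)\big),\qquad1\le i\le p.$$

Let $\mathcal F$ be the closure of the span of the basic fields under uniform convergence on compact sets. Replacing $\omega$ by $-\omega$ negates $Y$, so nonnegative combinations suffice.

**Lemma 4.** *Let $\Phi$ be a finite composition of flows of locally Lipschitz fields in $\mathcal F$, whose trajectories from $\mathcal K_0$ stay in a compact subset of $\Omega_1$. Let $\zeta>0$. For every sufficiently small $\varepsilon$, there is one schedule that takes every $(\xi,0)$ with $\xi\in\mathcal K_0$ to some $(\xi',U')$ with $|\xi'-\Phi(\xi)|+|\Pi U'|\le\zeta$.*

*Proof.* Work in a compact neighborhood of the trajectories inside $\Omega_1$. Write $\Pi U=\varepsilon Z$, and measure time in units of $\varepsilon$. Then $Z$ has bounded speed. Let $\mu^\circ$ be uniform on $\mathcal A\times\Lambda$.

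Fix a basic field $Y$, a coefficient $\lambda>0$, and a small $\vartheta>0$. Starting with $|Z|\le\vartheta$, run the following cycle.

*Write.* For each triple $(y,\nu,t)$ of the program, use $(1-\varepsilon|\nu|_1)\mu^\circ+\varepsilon\sum_x\nu_x\delta_{(x,y)}$ for time $t$. Since $\mathbf p_\theta(x)=\frac13\mathbf 1+\frac\varepsilon3Zf_x+O(\varepsilon^2)$, Equation (4) shows that $Z$ obeys (5) up to $O(\varepsilon)$. Both $r_x$ and $\Pi U$ are $O(\varepsilon)$, so $\xi$ moves by $O(\varepsilon^2)$. By Grönwall's inequality, this phase ends with $Z=Z(\xi)+O(\vartheta+\varepsilon)$.

*Kick.* Use $\mu(x,\cdot)=\mu^\circ(x,\cdot)+\omega_xb$ for time $\lambda\vartheta$. Now $r_x=\omega_xb+O(\varepsilon)$, and $Z$ changes by $O(\vartheta)$. Hence $\xi$ moves by $\varepsilon\lambda\vartheta\,(Y(\xi)+O(\vartheta+\varepsilon))$.

*Erase.* Use $\mu^\circ$. Along the limiting equation $\dot Z=-\Pi\varphi(Z\Gamma)$, the function $\frac12\mathrm{tr}(Z\Gamma Z^\top)$ has derivative $-\langle Z\Gamma,\varphi(Z\Gamma)\rangle$. As $\Gamma$ is uniformly positive definite, some fixed time brings $|Z|$ below $\vartheta/2$. For small $\varepsilon$, the true flow then ends with $|Z|\le\vartheta$, and $\xi$ moves by $O_\vartheta(\varepsilon^2)$.

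Now let $X$ be one of the fields defining $\Phi$. Approximate it within $\zeta'$ by a sum $\sum_k\lambda_kY^k$, and run the cycles for the $Y^k$ in succession. If first $\vartheta$ and then $\varepsilon$ are small enough, this moves $\xi$ by $\varepsilon\vartheta(X(\xi)+\mathrm{err})$, with $|\mathrm{err}|\le2\zeta'$. It also restores $|Z|\le\vartheta$.

Repeating these cycles is Euler's method for $X$, with step $\varepsilon\vartheta$ and a perturbation of size $2\zeta'$. The total error is $O(\zeta'+\varepsilon)$, with a constant depending only on the fields and durations defining $\Phi$ and on the chosen neighborhood. In particular, for small $\zeta'$ and $\varepsilon$ the trajectory stays in that neighborhood. □

Fix $\xi^\circ\in\mathcal K_0$. Its $d$ features on $\mathcal A$ are linearly independent. Choose closed balls $\mathcal B_l\subset\mathbb R^{\mathcal A}$ around them, small enough that any selection of one vector from each doubled ball is independent. Write $\pi f=(\pi f_x)_{x\in\mathcal A\cup\mathcal S}$.

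**Lemma 5.** *Let $\chi$ be a continuous function of such an array, vanishing unless the $l$-th feature restricted to $\mathcal A$ lies in $\mathcal B_l$ for every $l$. For $m\ge1$ and $u\in\mathbb R^d$, put*

$$\Psi_m(u)=u_1^{2m+1}(u_2\cdots u_d)^4e^{-|u|^2}.$$

*Then for every admissible $\omega$, the following field belongs to $\mathcal F$:*

$$X_i(\xi)=\sum_\pi\chi(\pi f(\xi))\,\Psi_m(\pi a_i(\xi)).\tag{6}$$

*Proof.* On any interval $[-M,M]$, the functions $\varphi(cs)$ with $0\le c\le1$ span a dense subspace of the odd continuous functions. Indeed, their finite differences in $c$ at $c=0$ converge uniformly to nonzero multiples of $s|s|^{k-1}$ for all $k\ge1$, and Weierstrass's theorem applies on $[0,M]$. Scaling $\omega$ therefore shows that the field $((b^\top Za_i)^k)_i$ lies in $\mathcal F$ for every odd $k$.

Multiply the durations of a program $(y_j,\nu_j,t_j)_j$ by $t$, and let $t\to0$. By (5), $b^\top Za_i/t$ converges locally uniformly to

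$$S_i[g]=\sum_lg(f_{\cdot l})\,a_{i,l},\qquad g(u)=\sum_jt_j\,(b\cdot e_{y_j})\,\tilde\varphi(\nu_j\cdot u),$$

where $\tilde\varphi(s)=\varphi(2s/3)+\varphi(s/3)$. Thus $(S_i[g]^k)_i\in\mathcal F$. These functions $g$ are closed under addition. The polarization identity $k!\prod_js_j=\sum_{I\subseteq\{1,\dots,k\}}(-1)^{k-|I|}(\sum_{j\in I}s_j)^k$ now gives

$$\big(S_i[g_1]\cdots S_i[g_k]\big)_i\in\mathcal F\qquad(k\text{ odd}).\tag{7}$$

By multilinearity, (7) extends to all $g_j$ in the closed span $\mathcal G$ of these functions on $[-1,1]^{\mathcal A\cup\mathcal S}$.

All entries of $b$ are nonzero, and $\varphi(s)=\sum_{j\ge0}(-1)^j\tilde\varphi(3s/2^{j+1})$. So $\mathcal G$ contains $\varphi(\nu\cdot u)$ for every $\nu\ge0$ supported on a single $\mathcal I_y$. By the first paragraph and polarization, it contains every odd-degree monomial in the coordinates $\mathcal I_y$. It therefore contains every odd continuous function of those coordinates.

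Let $q_l$ be a continuous function of the coordinates $\mathcal A$, equal to 1 on $\mathcal B_l$ and supported in the doubled ball. In (7), use functions

$$g(u)=q_l(u)F(u)-q_l(-u)F(-u),$$

where $F$ is a monomial in the coordinates of one $\mathcal I_y$. Let each $l$ occur $k_l\ge3$ times, with $\sum_lk_l$ odd. The doubled balls and their negatives are pairwise disjoint. Hence the product vanishes unless some $\pi$, necessarily unique, places the $l$-th feature in the $l$-th doubled ball for all $l$. In that case it equals

$$F^\sharp(\pi f)\prod_l\big[q_l((\pi f)_{\cdot l})\,(\pi a_i)_l\big]^{k_l},$$

where $F^\sharp$ is the product of the chosen monomials. One factor is available for each pair $(l,y)$, so $F^\sharp$ can be any monomial in the array. By Weierstrass's theorem we may replace it by $\chi$, after which the factors $q_l$ are redundant. Expanding $e^{-|u|^2}$ in its power series gives (6). □

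The fields (6) are bounded and are supported in closed subsets of $\Omega_1$. Under finitely many of them, trajectories from $\mathcal K_0$ therefore stay in a compact subset of $\Omega_1$ for any bounded time.

Call $\xi$ *$\alpha$-close* if some $\pi$ satisfies $|\pi f_x(\xi)-f_x^*|\le\alpha$ for all $x\in\mathcal X\cup\mathcal A$.

**Lemma 6.** *For each $\alpha>0$, there are a finite $\mathcal S$ and a map $\Phi$ as in Lemma 4 such that, with probability at least $1-2\delta$, $\xi_0\in\mathcal K_0$ and $\Phi(\xi_0)$ is $\alpha$-close. Moreover, $\Phi(\xi_0)$ has a density.*

*Proof.* At $\xi^\circ\in\mathcal K_0$, condition (b) gives an $\omega$ for which all $a_{i,l}$ are nonzero and the numbers $|a_{i,1}|$ are distinct. Take a smooth $\chi$ that depends only on the coordinates $\mathcal A$ and equals 1 at $f(\xi^\circ)$. The fields (6) with $m=1,\dots,p$ then form a basis at $\xi^\circ$, by a Vandermonde determinant in the numbers $a_{i,1}^2$. By the inverse function theorem, composing their flows for times in $[-1,1]$ takes $\xi^\circ$ to every point of a neighborhood.

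Finitely many such neighborhoods cover the connected set $\mathcal K_0$. So there are finitely many fields, closed under negation, and a time $T$, such that each point of $\mathcal K_0$ is carried to $\xi^*$ by a composition of their flows of total duration at most $T$. Let $\mathcal K$ be the closure of the set reachable from $\mathcal K_0$ within time $T$. It is compact, and neither it nor the fields depend on $\mathcal S$.

By the Arzelà–Ascoli theorem, choose a finite $\mathcal S\subseteq\mathcal X$ such that each $x\in\mathcal X$ has some $x'\in\mathcal S$ with $\sup_{\mathcal K}|f_x-f_{x'}|\le\alpha/3$. Put

$$\mathrm{dist}(\xi)=\min_\pi\max_{x\in\mathcal A\cup\mathcal S}|\pi f_x(\xi)-f_x^*|.$$

A point of $\mathcal K$ with $\mathrm{dist}\le\alpha/3$ is $\alpha$-close.

By compactness, finitely many of the compositions above, say $G_1,\dots,G_M$, suffice for each $\xi\in\mathcal K_0$ to have some $k$ with $\mathrm{dist}(G_k\xi)<\alpha/6$. Run $G_1,G_1^{-1},G_2,G_2^{-1},\dots$ in turn. This is a sequence of flows of fields $X^1,\dots,X^J$. Call its trajectories from $\mathcal K_0$ *reference trajectories*. They lie in $\mathcal K$.

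Choose $\alpha/6=s_1<\dots<s_{J+1}=\alpha/3$. For $w>0$, replace $X^j$ by

$$\min\{1,\max\{0,(\mathrm{dist}-s_j)/w\}\}\cdot X^j,$$

and keep its duration. The new field is locally Lipschitz and again has the form (6). Let $\Phi_w$ be the resulting map.

Fix $\xi\in\mathcal K_0$, and let $j$ be the first index such that the $j$-th piece of its reference trajectory meets $\{\mathrm{dist}\le s_j\}$. Such an index exists. For small $w$, the earlier pieces are unchanged.

In piece $j$, the new trajectory follows the reference curve at a possibly reduced speed. It reaches the first point of the curve with $\mathrm{dist}\le s_j+w$, and cannot pass the first point with $\mathrm{dist}\le s_j$. As $w\to0$, the time of the former converges to the time of the latter. So for small $w$, the piece ends in $\mathcal K$ with $\mathrm{dist}\le s_{j+1}$. All later fields vanish at that point.

Thus, for each $\xi\in\mathcal K_0$, the point $\Phi_w(\xi)$ is $\alpha$-close for all small $w$. By dominated convergence, a single $w$ works with probability at least $1-2\delta$. Finally, $\Phi_w$ has a locally Lipschitz inverse on $\mathbb R^p$, so preimages of null sets are null. □

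**Lemma 7.** *There is $\alpha\in(0,\delta)$, depending only on $\mathcal A$, $\theta^*$ and $\delta$, with the following property. Let $\xi_1$ be a random body with a density, and let $\rho>0$. There are a schedule, a number $\zeta>0$, and an exceptional event of probability at most $3\delta$, outside which the following holds.*

*If $\xi_1$ is $\alpha$-close, $\varepsilon\le\zeta$, and $|\xi'-\xi_1|+|\Pi U'|\le\zeta$, then the schedule takes $(\xi',U')$ to some $(\xi,U)$ with*

$$|\xi-\xi_1|\le\rho,\qquad|\Pi(U\pi^{-1}-U^*)|\le2\delta,$$

*where $\pi$ witnesses the closeness of $\xi_1$.*

*Proof.* For small $\alpha$ the witness $\pi$ is unique. As $\varphi$ is odd, the flow commutes with the substitution $(f,U)\mapsto(\pi f,U\pi^{-1})$, so we suppress $\pi$. Below, $f$ and $\partial_if$ are matrices with rows indexed by $\mathcal A$.

Draw $\omega$ uniformly from the unit ball of $\mathbb R^{\mathcal A}$. Independently, draw a matrix $U^\sharp$ with rows $u_{\mathcal E},u_{\mathcal N},0$ uniformly within distance $\delta$ of $U^*$. For $y\in\{\mathcal E,\mathcal N\}$ and a matrix $M$ of norm one, $\Pr[|\omega^\top Mu_y|\le c]$ decreases to zero with $c$. This probability is upper semicontinuous in $M$, so the convergence is uniform by Dini's theorem. Hence there is $c>0$ such that, for any fixed body, the inequalities

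$$|\omega\cdot f^*_{\cdot l}|\ge c,\qquad|\omega^\top(\partial_if)u_y|\ge c\,|\partial_if|\qquad\text{for all }l,\ i,\ \text{and }y\in\{\mathcal E,\mathcal N\}\tag{8}$$

hold with probability at least $1-2\delta$. Choose $\gamma$ small relative to $c$, and then $\alpha$ small relative to $\gamma$. The required ratios depend only on the constants in (9) and (10), which do not depend on the law of $\xi_1$.

By Fubini's theorem, fix $\omega$ and $U^\sharp$ so that the event that $\xi_1$ is $\alpha$-close and violates (8) has probability at most $2\delta$. Each $\partial_if$ is a nonzero analytic function, so it is almost surely nonzero at $\xi_1$. After discarding a further probability $\delta$, the remaining close values of $\xi_1$ lie in a compact set on which all of these conditions hold. Decrease $\rho$ so that, within distance $\rho$ of this set:

- the vectors $f_x$ with $x\in\mathcal A$ are within $2\alpha$ of $f_x^*$;
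- (8) holds with $c/2$ in place of $c$;
- all $|\partial_if|$ are bounded below.

Write $u_y=\sum_gt_{y,g}\,g$ over $g\in\{\pm1\}^d$, with $t_{y,g}\ge0$ and $\sum_gt_{y,g}=|u_y|_\infty$. By (a), choose $\nu(g)\in\mathbb R^{\mathcal A}$ with $\sum_x\nu_x(g)f_x^*=g$.

The schedule has $1/\Delta$ rounds, numbered $m=0,1,\dots$. For each ordering $(y,y')$ of $\{\mathcal E,\mathcal N\}$ and each $g$, round $m$ uses the two distributions

$$\mu^\pm(x,\cdot)=\frac{\mathrm{softmax}(m\Delta U^\sharp f_x^*)}{|\mathcal A|}+c_0\big[\gamma\nu_x(g)(e_y-e_{\mathcal C})\pm\omega_x(e_{y'}-e_{\mathcal C})\big]$$

on $\mathcal A\times\Lambda$, each for time $\Delta t_{y,g}/2$. The constant $c_0>0$ keeps them nonnegative, and can be chosen independently of $\omega$, $U^\sharp$ and $\gamma\le1$.

Suppose that $|\xi-\xi_1|\le\rho$ and $\Pi(U-m\Delta U^\sharp)=O(\Delta)$. By (4), rows $y$, $y'$ and $\mathcal C$ of $-\nabla_UL/c_0$ are respectively

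$$\gamma g+O(\alpha+\Delta),\qquad\pm\omega^\top f^*+O(\alpha+\Delta),\qquad\mp\omega^\top f^*+O(\gamma+\alpha+\Delta).\tag{9}$$

For $m\ge1$, we also have

$$-\partial_iL/c_0=m\Delta\big[\pm\omega^\top(\partial_if)u_{y'}+O(\gamma+\alpha+\Delta+1/m)\,|\partial_if|\big].\tag{10}$$

For small $\Delta$, the leading terms determine all signs in (9). They also determine the signs in (10) once $m$ exceeds a constant $m_0$. These gradient coordinates are bounded away from zero independently of $\varepsilon$. The corresponding velocities in (1) are therefore their signs, up to $o(1)$ as $\varepsilon\to0$.

Consequently, up to $o(1)$, each pair $\mu^\pm$ adds $\Delta t_{y,g}\,g$ to row $y$ and restores the other two rows. For $m>m_0$, it also restores $\xi$. The rounds up to $m_0$ move $\xi$ by only $O(\Delta)$, and so does any part of a single round.

Choose $\Delta$ small, and then $\zeta$ small. By induction over the phases, the two suppositions hold throughout. The final value of $\Pi U$ is within $\delta$ of $\Pi U^\sharp$. □

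It remains to pass from the flow to Adam.

**Lemma 8.** *Fix $\varepsilon$, a schedule, and $\rho'>0$. There is a curriculum such that, for all $\beta_1,\beta_2\in[0,1)$, all sufficiently large $B$ and all sufficiently small $\eta$, the following holds. From each starting point in $\mathcal K_0\times\{0\}$, Adam ends within $\rho'$ of the endpoint of the flow with probability at least $1-\delta$.*

*Proof.* The trajectories $\bar\theta$ of the flow have bounded speed, so their 1-neighborhood lies in a compact set. Using (A), replace each labelled anchor by an input with that gold label. Then round the distributions to rational ones. This gives datasets whose mean gradients differ from those of the schedule by at most $\zeta$ on the compact set, where $\zeta$ is as small as we wish.

Let $E_t=\max_{s\le t}|\theta_s-\bar\theta(s\eta)|$, and argue while $E_{t-1}\le1$. Let $\bar g_t$ be the gradient of the schedule at $\bar\theta(t\eta)$. Let $\upsilon_t$ be the total variation distance between batch $t$ and its dataset, so that $\mathbb E\upsilon_t=O(B^{-1/2})$.

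The corrected moments $\hat m_t$ and $\hat v_t$ are weighted means of the $g_{t-k}$ and the $g_{t-k}^2$. Their weights are at most $\beta^k$, where $\beta=\max(\beta_1,\beta_2,1/2)$. Hence, coordinatewise,

$$|\hat m_t-g_t|+\big|\sqrt{\hat v_t}-|g_t|\big|\le2\sum_k\beta^{k/2}|g_{t-k}-g_t|.$$

Each step has length $O(\eta)$. If steps $t-k$ and $t$ lie in the same phase, then $|g_{t-k}-g_t|=O(k\eta+\upsilon_{t-k}+\upsilon_t)$. Otherwise this difference is $O(1)$, which for a given $k$ happens at $O(k)$ steps. Also, $|g_t-\bar g_t|\le C(E_{t-1}+\eta+\zeta+\upsilon_t)$. Summing the updates gives

$$E_t\le C\eta\sum_{s<t}E_s+C\zeta+C_\beta\Big(\eta+\eta\sum_{s\le t}\upsilon_s\Big).$$

By Lemma 1, $C$ is independent of the chosen inputs. It is also independent of $\beta$. Grönwall's and Markov's inequalities finish the proof: choose $\zeta$ first, and then $B_0$ and $\eta_0$. □

We now assemble the curriculum. Take $\alpha$ from Lemma 7, and then $\mathcal S$ and $\Phi$ from Lemma 6. By equicontinuity, choose $\rho$ so that moving a point of $\Phi(\mathcal K_0)$ by at most $\rho$ changes every $f_x$ by at most $\delta$. Apply Lemma 7 to $\xi_1=\Phi(\xi_0)$ to obtain $\zeta$.

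For every sufficiently small $\varepsilon$, run the schedule of Lemma 4 and then that of Lemma 7. With probability at least $1-5\delta$, we have $\xi_0\in\mathcal K_0$ and the resulting weights satisfy

$$\sup_{x\in\mathcal X}\big|\Pi\big(Uf_x(\xi)-U^*f_x^*\big)\big|\le2\delta+2\delta|U^*|.$$

Softmax is 1-Lipschitz and depends only on the projected logits. Lemma 8 and equicontinuity transfer the bound to Adam, adding $\delta$ to the error and to the failure probability. None of these choices depends on the sampled value of $\xi_0$. Rescaling $\delta$ proves Theorem 1. □

## B Modeling LEM on Plain Text

The following routine interpolation argument shows that Corollary 1 is not vacuous. Suppose that each input in $\mathcal X_0$ begins with a start token that occurs nowhere else. Take $d=2$, one attention head with $R$ the rotation by one radian, and one feed-forward sublayer with $|\mathcal X_0|$ units and nonpolynomial $\sigma$. Let $h_x$ be the last state after attention.

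For $x\ne x'$, the difference $h_x-h_{x'}$ is a nonzero analytic function of the weights. If the last tokens differ, take $W_1=0$ and distinct embeddings. Otherwise, take $V=W_1=I$ and $N(E_\tau)=(1/2,s_\tau)$ with $|s_\tau|\le1/2$. Choose $Q$ and $K$ so that the score at distance $j$ is $\lambda\cos j$. The second coordinate of the attention output is then

$$\frac{\sum_{j=0}^{n-1}e^{\lambda\cos j}s_{x_{n-j}}}{\sum_{j=0}^{n-1}e^{\lambda\cos j}}.$$

Inputs of different lengths are separated by taking $\lambda=0$ and $s$ supported on the start token. Inputs of equal length are separated by taking the $s_\tau$ distinct, since the functions $e^{\lambda\cos j}$ are linearly independent. Taking $W_1=0$ also shows that $h_x+h_{x'}\not\equiv0$, including when $x=x'$.

For generic weights, the vectors $z_x=N(h_x)$ are therefore nonzero and distinct up to sign. Choose $a$ so that the numbers $|a\cdot z_x|$ are nonzero and distinct. Since $\sigma$ has infinitely many nonzero Taylor coefficients, the functions $t\mapsto\sigma(t\,a\cdot z_x)$ are linearly independent. Some choice $A_r=t_ra$, $A_r'=a$ thus makes the matrix of hidden activations on $\mathcal X_0$ invertible, so $W_2$ can place the final states anywhere.

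Let the rows of $U$ be three distinct unit vectors, and send each input to the row of its label. This models any labelling of $\mathcal X_0$, and in particular the one prescribed by LEM.
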